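\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{lemm}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\st}{\mid}
\newcommand{\fr}[1]{\langle #1\rangle}

\begin{document}

\title{Reference priors are not free of marginalization paradoxes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In 1972 Stone and Dawid found marginal posteriors that depend only on a
reduced set of data, and yet are not posteriors in the reduced model.
In 1979 Bernardo introduced reference priors, and it has since been
conjectured that they never give this paradox.
We disprove the conjecture.
The counterexamples have one real nuisance parameter, and they are valid for
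every choice of compact sets in the reference algorithm.
One is a regular exponential family observed once.
Another is a smooth model, with support depending on the parameter,
where the paradox occurs for every sample size.
With two or more observations from this model, a positive continuous prior
can agree with the reduced analysis only if its posterior is sometimes improper.

In 1973 Dawid, Stone, and Zidek showed how symmetry groups produce paradoxes.
We prove a converse for regular exponential families with analytic coordinates,
one nuisance parameter, a positive continuous prior, and proper posteriors.
If the paradox occurs for infinitely many sample sizes, then the nuisance
parameter is the coordinate of a group of affine symmetries, and the
reference priors remove the paradox.

{\it Keywords:} {\bf Marginalization paradox; reference prior; Poisson intensity;
exponential family; transformation model; improper posterior}
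\end{abstract}

\tableofcontents

\section{Introduction}

A common reply to the marginalization paradox of \citet{SD72} is that it only
reveals a badly chosen prior.
The reference priors of \citet{B79} and \citet{BB89,BB92} are adapted to the
parameter of interest, and their success on the classical examples has been a main
argument in their favour.
Consistent marginalization is among the properties claimed for them
\citep{BS94,B05}, but a general proof has been lacking.
\citet{V26} still records it as a conjecture.

A small example shows that there can be no such proof.
Two independent Poisson processes have intensities $\eta\gamma$ and
$\eta(1-\gamma)$, and the proportion $\gamma$ is of interest.
We record which process gives the first event, but not when.
This is a Bernoulli variable $Z$ with $p(z\st\gamma)=\gamma^z(1-\gamma)^{1-z}$.
We then count the events of that process during one further unit of time.
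Given $Z=z$, the count $Y$ is Poisson with mean $\eta\,p(z\st\gamma)$.

The Fisher information for $\eta$ is $[\gamma^2+(1-\gamma)^2]/\eta$,
so any reference prior for $\gamma$ has the form $\pi(\gamma)\eta^{-1/2}$.
The substitution $s=\eta\,p(z\st\gamma)$ gives the marginal posterior
\begin{equation}\label{eIntro}
q(\gamma\st z,y)\propto
\pi(\gamma)\,p(z\st\gamma)^{1/2}\int_0^\infty s^{y-1/2}e^{-s}\,ds .
\end{equation}
As a law for $\gamma$ this depends only on $z$, and the law of $Z$ depends only
on $\gamma$.
A statistician who is told $z$ alone must, however, multiply a prior by
$p(z\st\gamma)$ and not by its square root.
No prior gives equation~(\ref{eIntro}) for both values of $z$.

The first aim of this paper is to show how far this failure goes.
It occurs in a regular exponential family (Theorem~\ref{tOne}), and in another
model it occurs for every size of an independent sample (Theorem~\ref{tAll}).
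There is only one nuisance parameter, so the grouping and ordering of nuisance
parameters play no part.

The second aim is to explain why the conjecture nevertheless held in examples
like those of \citet{SD72}.
These concern samples of arbitrary size from exponential families with one
nuisance parameter.
\citet{DSZ73} traced such paradoxes to a group acting on the nuisance parameter,
and showed that the right Haar measure removes them.
Reference priors for group models were studied by \citet{CE90}.
In these works the group is an assumption.
In Theorem~\ref{tMain} it is a conclusion.
The setting is a regular exponential family with analytic coordinates, one
nuisance parameter, and a positive continuous prior with proper posteriors.
If the problem can be reduced for infinitely many sample sizes, then either the
likelihood factorizes or there is a group.
The paradox can then occur for a reference prior for at most finitely many sample
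sizes.
\citet{J80} proposed to find noninformative priors by requiring consistent
marginalization.
In the same setting, and for all sample sizes, this requirement can only be met in
factorized models and group models.
The result is of the kind proved by \citet{L58} for fiducial distributions.

The paradox has been interpreted by \citet{W07} through limits of proper
posteriors, and by \citet{TTL17} through conditional laws in R\'enyi spaces.
The latter authors argue that improper posteriors should be accepted,
starting from the prior $1/\eta$ for a Poisson intensity when no events are seen.
The reference prior $\eta^{-1/2}$ avoids that improper posterior, and this is
exactly the source of the square root in equation~(\ref{eIntro}).
Theorem~\ref{tImproper} gives a model where, among positive continuous priors
and with at least two observations, agreement with the reduced analysis forces an
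improper posterior.

\section{Existence of a symmetry group}
\label{sTheory}

Consider a model with density $f(x\st\gamma,\eta)$, where $\gamma$ lies in an open
Euclidean set $T$ and the nuisance parameter $\eta$ lies in an open interval $H$.
A positive prior density $\nu$ gives the marginal posterior
\[
q(\gamma\st x)=\int_H f(x\st\gamma,\eta)\,\nu(\gamma,\eta)\,d\eta ,
\]
provided that the integral is finite.
As in \citet{TTL17}, a positive factor depending only on the data does not change
a posterior, and $\propto$ denotes equality up to such a factor.
Identities between densities are required to hold almost everywhere.

A statistic $Z=z(X)$ is a {\it reduction} if it has a density $p(z\st\gamma)$ that
is free of $\eta$, and $q(\gamma\st x)\propto q(\gamma\st z(x))$ for some function
$q(\gamma\st z)$.
There is a {\it marginalization paradox} if, for some reduction, no proper or
improper prior $\pi_0$ satisfies
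\begin{equation}\label{eBayes}
q(\gamma\st z)\propto \pi_0(\gamma)\,p(z\st\gamma).
\end{equation}
A prior is of {\it reference form} if
\begin{equation}\label{eRef}
\nu(\gamma,\eta)=\pi(\gamma)\,I(\gamma,\eta)^{1/2}
\end{equation}
for a positive function $\pi$, where $I$ is the Fisher information for $\eta$ when
$\gamma$ is known.
This class does not depend on the choice of nuisance coordinate.
The choices made in the reference algorithm affect only $\pi$;
see Appendix~\ref{sRef}.

Assume in the rest of this section that the observations are independent with law
\[
P_\theta(dx)=e^{\theta\cdot x-K(\theta)}\lambda(dx),\qquad x\in\R^d,\quad d\ge2 .
\]
The family is assumed {\it regular}: $\lambda$ is not concentrated on a hyperplane,
the parameter space is $\Theta=\{K<\infty\}$, and this convex set is open.
Discrete families are allowed.
The function $K$ is lower semicontinuous on $\R^d$ and analytic on $\Theta$,
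the matrix $V=\nabla^2K$ is positive definite, and $\mu=\nabla K$ is a
diffeomorphism onto an open convex set $\cM$ \citep{BN78}.
The coordinates are assumed {\it analytic}: $\theta\mapsto(\gamma,\eta)$ is a real
analytic diffeomorphism of $\Theta$ onto $T\times H$.
The curves where $\gamma$ is constant are called {\it fibres}.

\begin{theo}\label{tMain}
Consider a regular exponential family with analytic coordinates and a positive
continuous prior density.
Assume that, for infinitely many sample sizes, the posterior is almost surely
proper and there is a reduction.
At least one of the following then holds after an analytic change of the nuisance
coordinate.
\begin{enumerate}
\item[(i)] The likelihood and the prior are both products of a function of $\gamma$
and a function of $\eta$.
\item[(ii)] $H=\R$, and there is a one-parameter group of affine maps $g_s$ of
$\R^d$ such that $g_s$ carries $P_{\gamma,\eta}$ to $P_{\gamma,\eta+s}$.
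\end{enumerate}
\end{theo}

\begin{proof}
Let $n$ run through the given sample sizes, let $\bar X$ be the sample mean,
and let $\Pi_n$ be the normalized posterior law of $\gamma$.
Since $\Pi_n$ is a function of the reduction, its sampling distribution is free of
$\eta$.
Put $v=\partial\theta/\partial\eta$ and $w=Vv$, so that $v\cdot w=I>0$.

\medskip\noindent{\it Step 1. A criterion for (ii).}
Statement (ii) follows if
\begin{equation}\label{eCrit}
\text{an affine vector field $\xi\not\equiv0$ is tangent to the fibres,
and $\xi\cdot\mu$ is affine in $\theta$.}
\end{equation}
To see this, let $\phi_s\theta=A_s\theta+b_s$ be the flow of $\xi$.
Integration of $\xi\cdot\nabla K$ gives
$K(\phi_s\theta)=K(\theta)+c_s\cdot\theta+c_s'$ as long as the orbit stays in
$\Theta$.
Since $K$ tends to infinity at the boundary, the orbit never leaves $\Theta$.
Comparison of cumulant functions shows that $g_sx=(A_s^{\top})^{-1}(x+c_s)$
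carries $P_\theta$ to $P_{\phi_s\theta}$.
These maps form a group since $g_s\mu(\theta)=\mu(\phi_s\theta)$.

Write $\xi=ev$ with $e$ scalar.
At a zero of $\xi$ its derivative $v(\nabla e)^\top$ has rank at most one.
It is also skew with respect to $V$, since the flow preserves the Fisher metric.
It therefore vanishes, which gives $\xi\equiv0$.
So $\xi$ has no zeros, the orbits are the fibres, and the time along the flow is
the required coordinate.

\medskip\noindent{\it Step 2. The fibres are equidistant.}
The Kullback--Leibler divergence
\[
D(\theta,\theta')=K(\theta')-K(\theta)-\mu(\theta)\cdot(\theta'-\theta)
\]
is convex in $\theta'$ with compact sublevel sets.
Fix $n_0$ and $x_0$ such that $\nu_0=e^{n_0(\theta\cdot x_0-K)}\nu$ is integrable.
The identity
\begin{equation}\label{eShift}
e^{n(\theta\cdot x-K)}\nu=e^{(n-n_0)(\theta\cdot x'-K)}\nu_0,\qquad
x'=\frac{nx-n_0x_0}{n-n_0},
\end{equation}
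reduces Laplace estimates, for $x$ in a compact subset of $\cM$, to the case of a
finite prior.
For an open $O\subset T$ it follows that $-n^{-1}\log\Pi_n(O)$ converges in
$P_\theta$-probability to the infimum of $D(\theta,\cdot)$ over the fibres above
$O$.
This limit must be free of $\eta$.
Let $O$ shrink to a point $\gamma'$.
The minimum of $D(\theta,\cdot)$ over the fibre $\gamma'$ is then seen to be
constant when $\theta$ moves along its own fibre.

Let $\theta'$ attain this minimum.
By the constancy, $\theta$ also minimizes $D(\cdot,\theta')$ over its own fibre.
Differentiation in each argument gives
\begin{equation}\label{eTwo}
F(\theta')\cdot\hat\mu(\theta)=0
\qquad\text{and}\qquad
(\theta'-\theta)\cdot w(\theta)=0,
\end{equation}
where $F=(v,-\mu\cdot v)$ and $\hat\mu=(\mu,1)$ take values in $\R^{d+1}$.
Note that
\begin{equation}\label{eDiag}
F(\theta)\cdot\hat\mu(\theta)=0,\qquad
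\partial_uF(\theta)\cdot\hat\mu(\theta)=-u\cdot w(\theta).
\end{equation}
Near a point of the diagonal $\theta'=\theta$, the implicit function theorem shows
that each equation in (\ref{eTwo}) has a unique solution $\eta'$ for given
$(\theta,\gamma')$.
The minimizer is near the diagonal and solves both.
{\it The two equations in (\ref{eTwo}) are hence equivalent near the diagonal.}

\medskip\noindent{\it Step 3. The projective case.}
Suppose that $F(\theta_0)$ and $\partial_{u_0}F(\theta_0)$ are linearly independent
for some $\theta_0$ and some $u_0\perp w(\theta_0)$.
By equation~(\ref{eDiag}) both annihilate $\hat\mu(\theta_0)$, while
$\partial_vF(\theta_0)$ does not.
These three vectors are thus independent.

For $(\theta',u)$ near $(\theta_0,u_0)$ the equations
$F(\theta')\cdot(x,1)=\partial_uF(\theta')\cdot(x,1)=0$ define an affine subspace
of codimension two that passes near $\mu(\theta_0)$.
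Let $x=\mu(\theta)$ be any nearby point of it.
By Step~2 the zero set of $F(\cdot)\cdot\hat\mu(\theta)$ is locally a hyperplane.
The gradient of this function is nonzero, so the hyperplane contains the line
through $\theta'$ with direction $u$.
This gives $\partial_u^2F(\theta')\cdot(x,1)=0$.
Since $x$ varies in an open part of the subspace,
\[
F\wedge\partial_uF\wedge\partial_u^2F=0 \quad\text{at }\theta'.
\]
The identity is polynomial in $u$, and so it holds for all $u$.
Lemma~\ref{lProj} in the Appendix shows that a nonvanishing multiple of $F$ is
affine near $\theta_0$.
By analyticity this affine map is a multiple of $F$ on all of $\Theta$.
It has the form $(\xi,-\xi\cdot\mu)$, and (\ref{eCrit}) holds.

\medskip\noindent{\it Step 4. Flat sections in the remaining case.}
Assume from now on that $\partial_uF(\theta)$ is a multiple of $F(\theta)$
whenever $u\perp w(\theta)$.
Define the {\it section} through $\theta$ as the convex set
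\[
S_\theta=\{\theta'\in\Theta\st(\theta'-\theta)\cdot w(\theta)=0\}.
\]
Let $\theta'\in S_\theta$ be near $\theta$ and let $u\perp w(\theta)$.
Step~2 shows that $F(\theta')$ and $\partial_uF(\theta')$ annihilate
$\hat\mu(\theta)$.
Write $u=u_1+cv(\theta')$ with $u_1\perp w(\theta')$.
The vector $\partial_{u_1}F(\theta')$ annihilates $\hat\mu(\theta)$ by assumption,
and $\partial_vF(\theta')$ does not, so $c=0$.
The directions of $w$ and of $F$ are therefore constant on $S_\theta$ near
$\theta$, and by analyticity on all of $S_\theta$.
In particular, the sections form a partition of $\Theta$.

Every fibre meets $S_\theta$, since the minimizers of Step~2 lie in $S_\theta$.
It does so only once, since $v(\theta')\cdot w(\theta)>0$ on $S_\theta$ means that
all crossings have the same direction.
We can hence change the nuisance coordinate analytically so that the sections are
the sets where $\eta$ is constant.
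Fix $\gamma_0$, and let $N(\eta)$ and $k(\eta)$ be the values of $\theta$ and $K$
on the fibre $\gamma_0$.
The constant direction of $F$ on each section gives
\begin{equation}\label{eAlpha}
\partial_\eta\theta=\alpha(\gamma,\eta)N'(\eta),\qquad
\partial_\eta K=\alpha(\gamma,\eta)k'(\eta),
\end{equation}
with $\alpha>0$ and $\alpha(\gamma_0,\cdot)=1$.

\medskip\noindent{\it Step 5. The second term of the posterior.}
Let $x=\mu(\theta)$, where $\theta$ has coordinates $(\gamma,\eta)$,
and regard $\eta$ as a function of $x$.
Equation~(\ref{eAlpha}) gives $N'(\eta)\cdot x=k'(\eta)$.
Differentiation of this identity gives $\nabla_x\eta=N'/A$, where
\[
A=k''(\eta)-N''(\eta)\cdot x=\alpha(\gamma,\eta)\,N'\cdot VN'>0 .
\]
Take $\gamma_1,\gamma_2\in T$, and write $\alpha_j$ and $\nu_j$ for the values of
$\alpha$ and $\nu$ at $(\gamma_j,\eta)$.
Let $L_j(x)$ be the maximum of $\theta'\cdot x-K(\theta')$ over the fibre
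$\gamma_j$.
By Step~4 it is attained only at $\eta'=\eta$, and the second derivative in
$\eta'$ is there $-\alpha_jA$.
Since $\nabla L_j(x)=\theta(\gamma_j,\eta)$,
\[
\tr(V\nabla^2L_j)=\alpha_j\,N'\cdot VN'/A=\alpha_j/\alpha(\gamma,\eta).
\]

For almost all $\gamma_1,\gamma_2$ the function $\nu_0$ is integrable over both
fibres.
For almost all $\gamma_1,\gamma_2$ it is also true that
$R_n=\log[q(\gamma_1\st\bar X)/q(\gamma_2\st\bar X)]$ is almost surely a function
of $\Pi_n$, by the Lebesgue differentiation theorem and Fubini's theorem.
Laplace's method and equation~(\ref{eShift}) give
\[
R_n=n(L_1-L_2)(\bar X)+\log\frac{\nu_1}{\nu_2}
-\frac12\log\frac{\alpha_1}{\alpha_2}+o(1)
\]
uniformly for $\bar X$ near $x$, with the ratios evaluated at $\eta(\bar X)$.
The number $\ell=(L_1-L_2)(x)$ is free of $\eta$ by Step~2.
Let $\varphi$ be bounded, continuous, and equal to the identity near $\ell$.
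The mean $\bar X$ leaves a neighbourhood of $x$ with exponentially small
probability, so Taylor's formula gives
\begin{equation}\label{eSecond}
n\E_\theta[\varphi(R_n/n)-\ell]\ \longrightarrow\
\frac{\alpha_1-\alpha_2}{2\alpha(\gamma,\eta)}+\log\frac{\nu_1}{\nu_2}
-\frac12\log\frac{\alpha_1}{\alpha_2}.
\end{equation}
The limit is free of $\eta$, and by continuity this holds for all
$\gamma,\gamma_1,\gamma_2$.
The difference between the cases $\gamma=\gamma_2$ and $\gamma=\gamma_1$ shows that
$\alpha_1/\alpha_2+\alpha_2/\alpha_1$ is free of $\eta$.
So is then the continuous ratio $\alpha_1/\alpha_2$, and by
(\ref{eSecond}) also $\nu_1/\nu_2$.
We conclude that $\alpha=\alpha(\gamma)$ and
\[
\nu=\pi(\gamma)h(\eta),\qquad
\theta=\theta^0(\gamma)+\alpha(\gamma)N(\eta),\qquad
K=K_0(\gamma)+\alpha(\gamma)k(\eta).
\]
If $\alpha$ is constant, this is statement (i).
Assume from now on that it is not.

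\medskip\noindent{\it Step 6. A statistic determined by the posterior.}
Write the sections as $\omega(\eta)\cdot\theta=c(\eta)$ with $\omega\cdot N'=1$.
Differentiation along a fibre gives $\alpha=c'-\omega'\cdot\theta$,
so $\alpha$ is affine on each section.
Identify $T$ with one section, and use affine coordinates
$\gamma=(\alpha,\beta)\in\R\times\R^{d-2}$ on it.
Add constants to $N$ and $k$, and translate $\Theta$ by tilting $\lambda$.
This gives
\begin{equation}\label{eForm}
\theta=\alpha N(\eta)+B\beta,\qquad K=K_0(\gamma)+\alpha k(\eta),
\end{equation}
where $K_0$, the restriction of $K$ to that section, has positive definite Hessian.
The vectors $N(\eta)$, $N'(\eta)$ and the columns of the constant matrix $B$ form
a basis.
The vector $\omega(\eta)$ annihilates $N(\eta)$ and $B$, and $c(\eta)=0$.
Define on $\R^d$
\[
k^*(x)=\sup_\eta\,[N(\eta)\cdot x-k(\eta)],\qquad G(x)=(k^*(x),B^\top x).
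\]
The posterior given $\bar X=x$ is
\[
q(\gamma\st x)\propto\pi(\gamma)\,e^{n[\beta\cdot B^\top x-K_0(\gamma)]}
\int_H e^{n\alpha[N(\eta)\cdot x-k(\eta)]}h(\eta)\,d\eta .
\]
It determines $B^\top x$.
By uniqueness of Laplace transforms it also determines, up to a factor, the image
of $h\,d\eta$ under $N\cdot x-k$.
The upper end of the support of this image is $k^*(x)$.
So $G(\bar X)$ is a function of $\Pi_n$, and the function can be taken measurable
since the spaces are standard Borel.
{\it The law of $G(\bar X)$ is therefore free of $\eta$.}

Let $T^*$ be the open set $\nabla K_0(T)$.
For $g=(g_1,g_2)=\nabla K_0(\gamma)$, let $x(g,t)$ be the mean of $P_{\gamma,t}$.
By equation~(\ref{eForm}) it is the unique solution of
\begin{equation}\label{eLin}
N(t)\cdot x=k(t)+g_1,\qquad N'(t)\cdot x=k'(t),\qquad B^\top x=g_2 .
\end{equation}
The likelihood given this mean is maximal at $(\gamma,t)$, so $G(x(g,t))=g$.
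Equation~(\ref{eLin}) shows that $A(g,t)=k''(t)-N''(t)\cdot x(g,t)$ is affine in
$g$, and that $\partial_tx=A\omega$.
Put
\[
y(x,\eta)=k^*(x)-N(\eta)\cdot x+k(\eta),\qquad Y(t,\eta)=y(x(g,t),\eta).
\]
Both are nonnegative, $Y(\eta,\eta)=0$, and
\begin{equation}\label{eYt}
\partial_tY=A(g,t)\,R(t,\eta),\qquad R(t,\eta)=-N(\eta)\cdot\omega(t).
\end{equation}
Here $R=0$ and $\partial_tR=1$ at $t=\eta$.
For $t\ne\eta$ we have $R\ne0$, since different sections are disjoint.

\medskip\noindent{\it Step 7. The level sets of $Y$ have constant length.}
Let $\lambda_n$ be the image of $\lambda^{\otimes n}$ under the sample mean.
Disintegrate its restriction to $G^{-1}(T^*)$ as $\int\lambda_g\,m(dg)$, with
$\lambda_g$ concentrated on $\{G=g\}$.
This is possible since $\lambda_n$ is equivalent to a finite measure,
and $\lambda_g$ is a conditional law in the sense of \citet{CP97} and
\citet{TTL17}.
On $T^*$ the density of $G(\bar X)$ with respect to $m$ is
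\begin{equation}\label{eDens}
e^{n[\gamma\cdot g-K_0(\gamma)]}\int e^{-n\alpha y(x,\eta)}\lambda_g(dx).
\end{equation}
It is finite and free of $\eta$, and $\alpha$ ranges over an interval.
Fubini's theorem and uniqueness of Laplace transforms give, for $m$-almost all $g$,
a finite function $\Lambda_g$ with
\[
\lambda_g\{x\st y(x,\eta)\le r\}=\Lambda_g(r)
\qquad\text{for almost all $\eta$ and all $r$.}
\]

For small $r$ only the curve $x(g,\cdot)$ contributes.
Indeed, the affine function $g_1-N(\eta)\cdot x+k(\eta)$ is nonnegative on the
closed convex set $\{k^*\le g_1,\ B^\top x=g_2\}$, and it equals $y$ on $\{G=g\}$.
A zero in this convex set satisfies equation~(\ref{eLin}) with $t=\eta$, and so it
is $x(g,\eta)$.
By convexity the sublevel sets shrink to this point, locally uniformly in $\eta$.
They are then inside $\cM$, where $\{G=g\}$ is the curve.

Identify the curve with $H$, and put $\sigma(dt)=A(g,t)^{1/2}dt$.
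Let $\varphi$ be continuous with compact support in $H$.
Since $Y\sim A(t-\eta)^2/2$ near the diagonal, as $r\to0$,
\[
\Lambda_g(r)\int\varphi\,d\sigma
=\int_H\lambda_g(dt)\int_{\{\eta\st Y(t,\eta)\le r\}}\varphi\,d\sigma
=2\sqrt{2r}\,\Big[\int_H\varphi\,d\lambda_g+o(1)\Big].
\]
It follows that $\lambda_g=c_g\sigma$ on the curve, for a constant $c_g\ge0$.
If $c_g>0$, then on each compact interval of values of $\eta$
\begin{equation}\label{eWidth}
\sigma\{t\st Y(t,\eta)\le r\}\ \text{ is free of $\eta$ for all small $r$.}
\end{equation}
Statement (\ref{eWidth}) does not involve $n$.
For any nonempty open $O\subset T^*$, the event $\bar X\in\cM\cap G^{-1}(O)$ has
positive probability when $n$ is large.
So (\ref{eWidth}) holds for a dense set of $g$.

\medskip\noindent{\it Step 8. The differential equations.}
Apply the expansion (\ref{eExp}) of the Appendix to (\ref{eWidth}).
Its coefficient $C(g,\eta)$ is free of $\eta$ for a dense set of $g$, and hence for
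all $g\in T^*$.
Let primes denote derivatives in $t$ at $t=\eta$.
Equation~(\ref{eYt}) gives $Y''=A$, $Y'''=2A'+AR''$ and
$Y''''=3A''+3A'R''+AR'''$.
With the weight $A^{1/2}$ the coefficient becomes
\[
C(g,\eta)=\frac5{24}\,\frac{A'^2}{A^3}
+\frac{\text{an affine function of }g}{A^2}.
\]
Suppose that $A$ and $A'$ are linearly independent, as affine functions of $g$,
for some $\eta$.
On some interval they are then independent with $A$ nonconstant in $g$.
The polar set of the rational function $C$ is there the hyperplane $\{A=0\}$.
It cannot move with $\eta$, so $A'$ is a multiple of $A$, which is a contradiction.
Thus $A$ is a function of $g$ times a function of $t$.
The form $A\,dt^2$ is unchanged by a change of coordinate on $H$, so we can arrange
that $A=A(g)$.

Expand $N''=aN'-\tau N+Bb$, where $a,\tau,b$ are functions on $H$.
Equation~(\ref{eLin}) gives $A=(k''-ak'+\tau k)+\tau g_1-b\cdot g_2$.
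Since this is free of $t$, the quantities $\tau$, $b$ and $k''-ak'+\tau k$ are
constants.
The function $\delta=Y/A$ then satisfies
\begin{equation}\label{eODE}
\partial_\eta^2\delta-a(\eta)\,\partial_\eta\delta+\tau\delta=1,\qquad
\partial_t^2\delta+a(t)\,\partial_t\delta+\tau\delta=1 .
\end{equation}
The first equation follows by substitution.
It shows that $\delta$ is free of $g$, since $\delta=\partial_\eta\delta=0$ at
$\eta=t$.
For the second, let $\omega_1=\partial x/\partial g_1$.
Testing against the basis $N,N',B$ gives $\omega'=-\omega_1-a\omega$, and
differentiation of $Y=A\delta$ in $g_1$ gives
$1-N(\eta)\cdot\omega_1(t)=\tau\delta$.
It remains to differentiate $\partial_t\delta=-N(\eta)\cdot\omega(t)$.

Lemma~\ref{lODE} in the Appendix now shows that $a$ is constant.
Its four conditions are verified as follows.
The first is $R\neq0$.
The second holds since $\alpha Y(t,\eta)$ is the divergence from $P_{\gamma,t}$ to
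$P_{\gamma,\eta}$, which has compact sublevel sets.
The third follows from monotonicity, since the integral in (\ref{eDens}) is finite
for some $g$ with $c_g>0$.
The fourth is (\ref{eWidth}).

Define a linear map $J$ with values in $\R^{d+1}$ by requiring $JB=0$,
$JN=(N',k')$ and $JN'=(N'',k'')$ at one point of $H$.
Both $JN$ and $(N',k')$ solve $u''=au'-\tau u$, so they agree on $H$.
This gives $(\partial_\eta\theta,\partial_\eta K)=J\theta$, and (\ref{eCrit}) holds
with $\xi=\partial_\eta\theta$.
\end{proof}

\begin{coro}\label{cMain}
Consider a regular exponential family with analytic coordinates.
Consider only positive continuous priors, and only sample sizes for which the
posterior is almost surely proper.
\begin{enumerate}
\item[(a)] If some prior gives a paradox for infinitely many sample sizes, then
(ii) holds.
\item[(b)] If (ii) holds, then a prior of reference form gives no paradox for any
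sample size, whatever reduction is used.
\end{enumerate}
A prior of reference form therefore gives a paradox for at most finitely many
sample sizes.
\end{coro}

\begin{proof}
Under (i) the marginal posterior is unchanged if the factor $h(\eta)$ of the prior
is replaced by a probability density.
The joint density of $\gamma$ and $Z$ is then $\pi(\gamma)p(z\st\gamma)$.
Integration of the identity $q(\gamma\st x)=c(x)q(\gamma\st z(x))$ over $x$ given
$z$ yields equation~(\ref{eBayes}).
This proves (a).

Under (ii) the information $I$ is free of $\eta$, so the prior is
$\pi(\gamma)\,d\gamma\,d\eta$.
For invariant reductions the claim is due to \citet{DSZ73}.
For general reductions we use the usual averaging over long intervals, as in
\citet{S70}.
The posterior median $\hat\eta$ of $\eta$ is equivariant, so the sampling law of
$\hat\eta-\eta$ depends only on $\gamma$.
Let $U\subset T$ be compact.
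Let $\varphi(z,\gamma)$ be bounded, zero for $\gamma\notin U$, and of posterior
mean zero for every $z$.
Under the joint law of parameter and data, the event
$\{\gamma\in U,\ 0\le\hat\eta\le L\}$ has the finite measure $L\int_U\pi$,
and the integral of $\varphi$ over it is zero.
The integral over $\{0\le\eta\le L\}$ is $L\iint\varphi\,p\,\pi$.
The two integrals differ by at most
\[
2\sup|\varphi|\int_U\E_\gamma\min(|\hat\eta-\eta|,L)\,\pi(\gamma)\,d\gamma=o(L).
\]
Hence $\iint\varphi\,p\,\pi=0$.
Normalize $q$, and take
$\varphi=1_E(z)[1_{U'}(\gamma)q(U\st z)-1_U(\gamma)q(U'\st z)]$
with $E$ arbitrary and $U'\subset U$.
This gives $q\propto\pi p$ on $U$, and so on $T$.
\end{proof}

Two parts of the proof of Theorem~\ref{tMain} have older relatives.
Sections that are flat in both canonical and mean coordinates were studied by
\citet{BNB83}.
The passage from an exact identity to a differential equation in Step~8 follows
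the method used by \citet{D80} and \citet{BJ85} for exact saddlepoint formulas.

\section{Examples}

\subsection{A count with random exposure}
\label{sExposure}

Let $Z$ have density $p(z\st\gamma)$, with $\gamma$ real and Fisher information
$i(\gamma)>0$.
Given $Z=z$, let $Y$ have density $Q(y\st z,s)$, where $s=\eta\,\kappa(z,\gamma)$
for a positive {\it exposure} $\kappa$.
With the prior $\pi(\gamma)\eta^{a-1}$ on $\eta>0$, a change of variable gives
\begin{equation}\label{ePower}
q(\gamma\st z,y)=\pi(\gamma)\,p(z\st\gamma)\,\kappa(z,\gamma)^{-a}
\int_0^\infty Q(y\st z,s)\,s^{a-1}ds .
\end{equation}
So $Z$ is a reduction when the integral is finite.

Assume that the information for $s$ in $Q$ is $1/s$, as it is for a Poisson count
with mean $s$.
Then $I=\E_\gamma\kappa/\eta$, and the priors of reference form are those with
$a=1/2$.
The information for $\gamma$ when $\eta$ is unknown is $i(\gamma)+\eta j(\gamma)$,
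where
\[
j(\gamma)=\E_\gamma\big[\kappa\,(\partial_\gamma\log\kappa)^2\big]
-(\E_\gamma\partial_\gamma\kappa)^2/\E_\gamma\kappa .
\]
Use rectangles in the algorithm of Appendix~\ref{sRef}.
The truncated conditional priors are then free of $\gamma$, and their mass moves to
$\eta=\infty$.
The reference prior is consequently
\begin{equation}\label{eRect}
j(\gamma)^{1/2}\eta^{-1/2}\ \text{ if } j>0,\qquad
i(\gamma)^{1/2}\eta^{-1/2}\ \text{ if } j\equiv0 .
\end{equation}

\subsection{A paradox in an exponential family}

\begin{theo}\label{tOne}
Every prior of reference form gives a marginalization paradox for one observation
from the model with two Poisson processes in the Introduction.
The same is true for one observation from a certain regular exponential family on
$\R^2$ with analytic coordinates.
In both models the reference prior based on rectangles is
$[\gamma^2+(1-\gamma)^2]^{-1/2}\eta^{-1/2}$, and its posterior is always proper.
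\end{theo}

\begin{proof}
The first model has $\kappa(z,\gamma)=p(z\st\gamma)$.
Equations~(\ref{eIntro}) and (\ref{eBayes}) would make $\pi_0/\pi$ proportional to
both $\gamma^{-1/2}$ and $(1-\gamma)^{-1/2}$, which is impossible.
Moreover,
\[
j=2-\frac{(2\gamma-1)^2}{\gamma^2+(1-\gamma)^2}=\frac1{\gamma^2+(1-\gamma)^2},
\]
and the remaining claims follow from equations~(\ref{ePower}) and (\ref{eRect}).

For the second model we replace the Poisson law by another law with the same
information.
The function
\[
u(M)=M\exp\int_0^M\frac{e^{-s}-1}{s}\,ds
\]
is entire with $u'(0)=1$, and it satisfies $(\log u)'=e^{-M}/M$.
It increases on $[0,\infty)$ from $0$ to a finite limit $u_\infty$.
Its inverse $M=\sum_{y\ge1}m_yu^y$ satisfies $u\,dM/du=Me^M$ and $m_1=1$.
So $(y-1)m_y$ is the coefficient of $u^y$ in $M(e^M-1)$, and every $m_y$ is
positive by induction.
A power series with positive coefficients is singular at its radius of convergence
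(Pringsheim's theorem).
The series hence converges for $0\le u<u_\infty$, and it diverges at $u_\infty$.

Regard $M$ as a function of $\vartheta=\log u$, and put
$Q(y\st s)=m_ye^{\vartheta y}/s$, where $s=M(\vartheta)$.
Since $(\log M)'=e^M$ and $(\log M)''=Me^{2M}$, the information for $\log s$ is
$M=s$, as required.
The integral in equation~(\ref{ePower}) is finite for $a=1/2$, since
$Q(y\st s)\le\min(1,m_yu_\infty^y/s)$.

Let $\lambda$ put mass $m_y$ at both $(y,0)$ and $(0,y)$.
Then $K=\log[M(\theta_0)+M(\theta_1)]$ on $\Theta=(-\infty,\log u_\infty)^2$,
and the family is regular.
The coordinates $\eta=M(\theta_0)+M(\theta_1)$ and $\gamma=M(\theta_1)/\eta$ are
analytic.
Let $Z\in\{0,1\}$ be the axis on which the observation lies, and let $Y$ be its
nonzero coordinate.
Then $Z$ is Bernoulli with parameter $\gamma$, and $Y$ given $Z=z$ has the law
$Q(\cdot\st\eta\,p(z\st\gamma))$.
The argument for the first model now applies without change.
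\end{proof}

The finitely many exceptions allowed in Corollary~\ref{cMain} can thus occur.

\subsection{A paradox for every sample size}
\label{sAll}

A quantity $\gamma\in\R$ is measured by an instrument that slips one whole unit
half of the time.
The reading is $Z=\gamma+S+\varepsilon$, where $S$ is $0$ or $1$ with equal
probabilities.
The independent error $\varepsilon$ has a density that is positive exactly on
$(-\frac14,\frac14)$ and whose square root is infinitely differentiable.
Given $S$ and $\varepsilon$, a count $Y$ is Poisson with mean
$\eta e^{\varepsilon}$.
Only $(Z,Y)$ is observed.

Let $\fr{u}$ denote $u$ minus the nearest integer, so that
$\varepsilon=\fr{Z-\gamma}$.
This is the model of Section~\ref{sExposure} with $\kappa=e^{\fr{z-\gamma}}$.
It is identifiable, the square root of its density is smooth in $(\gamma,\eta)$,
and its information matrix is continuous and nonsingular.

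\begin{theo}\label{tAll}
For every $n\ge1$, every prior of reference form gives a marginalization paradox
for $n$ independent observations from this model.
The reference prior based on rectangles is $\eta^{-1/2}$.
It coincides with the Jeffreys prior, and its posterior is always proper.
\end{theo}

\begin{proof}
Here $i$ and $\E_\gamma\kappa$ are constants, and $j\equiv0$ since
$\partial_\gamma\log\kappa=-1$.
The determinant of the information matrix is $i\E_\gamma\kappa/\eta$.
With equation~(\ref{eRect}) this identifies the two priors.

Let $z=(z_1,\ldots,z_n)$ be the readings, with joint density $p(z\st\gamma)$.
If $p(z\st\gamma)>0$, then all $\fr{z_i-\gamma}$ lie in $(-\frac14,\frac14)$, so
\[
\fr{z_i-\gamma}=\fr{z_1-\gamma}+\fr{z_i-z_1}.
\]
Given the readings, the counts are therefore independent Poisson variables with
means $s\,e^{\fr{z_i-z_1}}$, where $s=\eta\,e^{\fr{z_1-\gamma}}$.
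Equation~(\ref{ePower}) applies to the whole sample and gives
\begin{equation}\label{eAll}
q(\gamma\st z,y)\propto\pi(\gamma)\,p(z\st\gamma)\,e^{-\fr{z_1-\gamma}/2}.
\end{equation}
The readings form a reduction.
The posterior is proper when $\pi$ is locally integrable, since $p(z\st\cdot)$ is
bounded with compact support.

Suppose that equation~(\ref{eBayes}) holds, and put $\rho=\pi_0/\pi$.
Fix $c\in\R$, and consider readings that are all within $\frac18$ of $c$.
They have positive likelihood for every $\gamma$ within $\frac18$ of $c$ or of
$c-1$.
On the union of these two intervals $\rho$ is thus a positive multiple of
$e^{-\fr{z_1-\gamma}/2}$.
For almost all $\gamma$ near $c$ this says both that $\rho(\gamma)e^{-\gamma/2}$ is
constant and that $\rho(\gamma-1)=\rho(\gamma)$.
Since $c$ is arbitrary, $\rho$ is a positive multiple of $e^{\gamma/2}$ and is
periodic.
This is impossible.
\end{proof}

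Theorem~\ref{tAll} shows that Corollary~\ref{cMain} does not extend to all smooth
models.

The difficulty is not peculiar to the exponent $1/2$.
Replace the count by a normal variable with mean $\eta e^\varepsilon$ and unit
variance, where $\eta\in\R$.
When $\gamma$ is known, $\eta$ is an ordinary regression coefficient with an
observed covariate.
The prior $\pi(\gamma)\,d\gamma\,d\eta$ gives equation~(\ref{eAll}) with the factor
$e^{-\fr{z_1-\gamma}}$, and the same proof gives a paradox for every $n$.
This applies to any method that chooses the conditional prior from the model with
$\gamma$ known, and that gives a flat prior to a regression coefficient.

\subsection{Removing the paradox}

In the Poisson model of Section~\ref{sAll}, the family of conditional laws of the
counts given the readings is the same for all possible values of $\gamma$.
It is then natural to ask for a prior that leads to the analysis based on the
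readings alone.
Such priors exist, and they can all be found.

\begin{theo}\label{tImproper}
Consider $n\ge2$ observations from the Poisson model of Section~\ref{sAll} and a
positive continuous prior $\nu$.
The relation $q(\gamma\st z,y)\propto\pi_0(\gamma)p(z\st\gamma)$ holds for the
samples with at least one positive count if and only if
\[
\nu(\gamma,\eta)=\pi_0(\gamma)\,\Psi(\log\eta-\gamma)/\eta
\]
for a positive continuous function $\Psi$ with period one.
For every such prior the posterior is improper when all counts are zero.
\end{theo}

\begin{proof}
Either statement implies that $\pi_0$ is positive and finite almost everywhere.
Define $\Psi_\gamma$ by $\nu=\pi_0(\gamma)\Psi_\gamma(\log\eta-\gamma)/\eta$.
Put $y_+=\sum_iy_i$ and $W=\sum_ie^{\fr{z_i-z_1}}$.
The substitution in the previous proof gives
\begin{equation}\label{ePsi}
\frac{q(\gamma\st z,y)}{\pi_0(\gamma)p(z\st\gamma)}\propto
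\int_0^\infty s^{y_+-1}e^{-sW}\,
\Psi_\gamma\big(\log s-\gamma-\fr{z_1-\gamma}\big)\,ds .
\end{equation}
The number $\gamma+\fr{z_1-\gamma}$ differs from $z_1$ by an integer.
If $\Psi_\gamma=\Psi$ has period one, the integral is hence free of $\gamma$.
It is finite if $y_+\ge1$ and infinite if $y_+=0$.

Conversely, let the integral be finite and free of $\gamma$ when $y_+=1$.
Take all readings near a point $c$.
Then $\gamma+\fr{z_1-\gamma}$ equals $z_1$ for $\gamma$ near $c$, and $z_1-1$ for
$\gamma$ near $c-1$.
As $z_2$ varies, $W$ ranges over an interval, so uniqueness of Laplace transforms
applies.
It gives $\Psi_\gamma=\Psi_{\gamma'}$ for almost all $\gamma,\gamma'$ near $c$.
Since $c$ is arbitrary, almost all $\Psi_\gamma$ equal one function $\Psi$.
Taking $\gamma$ near $c$ and $\gamma'$ near $c-1$ gives $\Psi(u)=\Psi(u+1)$.
\end{proof}

The simplest solution is the scale prior $\pi_0(\gamma)/\eta$.
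Its improper posterior for zero counts is a conditional law in the sense of
\citet{TTL17}, and it also leads to the reduced answer.
Condition it on $\eta>\epsilon$.
The integral in equation~(\ref{ePsi}) becomes $\log(1/\epsilon)+O(1)$, uniformly
in $\gamma$.
The conditional law of $\gamma$ therefore converges in total variation to the
normalization of $\pi_0(\gamma)p(z\st\gamma)$ as $\epsilon\to0$.

\section{Final remarks}

A reference prior measures each fibre by its Fisher length.
The data, on the other hand, match the points of different fibres, and consistent
marginalization asks for a measure that respects this matching.
In a model with a one-parameter symmetry group the two requirements agree.
In the counterexamples the matching multiplies an intensity by a constant,
and this changes Fisher length.
Theorem~\ref{tMain} shows that, in its setting, this conflict cannot survive
repeated sampling.

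Two questions are left open.
We have no version of Theorem~\ref{tMain} for several nuisance parameters.
We also do not know whether a reference prior can give a paradox for every sample
size in a smooth identifiable model with one nuisance parameter and common support.
The models of Theorem~\ref{tOne} have common support, but the model of
Theorem~\ref{tAll} does not.

Proper posteriors and consistent marginalization are often listed together as
requirements on an objective prior.
A proper prior satisfies both in the model of Section~\ref{sAll}, but by
Theorem~\ref{tImproper} only by letting the counts influence the inference about
$\gamma$, when it is positive and continuous and $n\ge2$.
A statistician who holds that the counts are irrelevant must there accept either
the paradox or an improper posterior.
This supports the case made by \citet{TTL17} for a theory that includes such
posteriors.

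\appendix

\section{Appendix on reference priors and differential equations}

\subsection{The reference algorithm}
\label{sRef}

For real $\gamma$ and $\eta$ the algorithm of \citet{BB89,BB92} is as follows.
Choose compact sets that increase to $T\times H$.
Let $\nu_l(\eta\st\gamma)$ be $I^{1/2}$ normalized on the slice of the $l$th set at
$\gamma$.
Let $\tilde I$ be the determinant of the information matrix divided by $I$, and put
\[
\pi_l(\gamma)=\exp\Big\{\frac12\int\nu_l(\eta\st\gamma)
\log\tilde I(\gamma,\eta)\,d\eta\Big\}.
\]
The reference prior is the limit of $\pi_l(\gamma)\nu_l(\eta\st\gamma)$, divided by
its value at a fixed point.
Each term is a function of $\gamma$ times $I^{1/2}$ on its compact set.
Any positive limit is hence of the form (\ref{eRef}).

\subsection{Maps that take lines to lines}

The following is an infinitesimal form of the fundamental theorem of projective
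geometry.
We include the classical computation, since the map need not have full rank.

\begin{lemm}\label{lProj}
Let $F$ be a smooth vector valued function near $\theta_0\in\R^d$ with
$F(\theta_0)\neq0$ and $F\wedge\partial_uF\wedge\partial_u^2F=0$ for all $u$.
Assume that $F$ and its first derivatives span at least three dimensions at
$\theta_0$.
Then a nonvanishing scalar multiple of $F$ is affine near $\theta_0$.
\end{lemm}

\begin{proof}
Divide $F$ by one of its nonzero coordinates, and call the result $f$.
Then $\partial_uf\wedge\partial_u^2f=0$, and the derivative of $f$ has rank at
least two.
The linear forms $l_i=\partial_uf_i$ and the quadratic forms $Q_i=\partial_u^2f_i$
satisfy $l_iQ_j=l_jQ_i$.
If $l_1$ and $l_2$ are independent, then $l_1$ divides $Q_1$.
So there is a smooth one-form $\chi$ with $Q_i=2\chi l_i$ for all $i$.
With subscripts on $f$ now denoting directional derivatives, this reads
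\[
f_{uu'}=\chi(u)f_{u'}+\chi(u')f_u .
\]
Put $\beta(u,u')=\partial_{u'}\chi(u)-\chi(u)\chi(u')$.
The identity $\partial_{u'}f_{uu}=\partial_uf_{uu'}$ becomes
\[
[2\beta(u,u')-\beta(u',u)]\,f_u=\beta(u,u)\,f_{u'} .
\]
The vectors $f_u$ and $f_{u'}$ are independent for a dense set of pairs.
For these, $2\beta(u,u')=\beta(u',u)$, and the same holds with $u$ and $u'$
exchanged.
Thus $\beta=0$.
In particular $\chi$ is closed, so $\chi=-d\log e$ locally, and $\beta=0$ says that
$e$ is affine.
Finally, $(ef)_{uu'}=e[f_{uu'}-\chi(u)f_{u'}-\chi(u')f_u]=0$.
\end{proof}

\subsection{Level sets of constant length}

Let a smooth function $Y$ have a nondegenerate minimum with value zero,
and let $h$ be a smooth positive weight.
Integration over the sublevel interval around the minimum gives
\begin{equation}\label{eExp}
\begin{gathered}
\int_{Y\le r}h\,dt=2h\sqrt{2r/Y''}\,\big[1+\tfrac23Cr+O(r^2)\big],\\
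C=\frac{h''}{2hY''}-\frac{h'Y'''}{2hY''^2}-\frac{Y''''}{8Y''^2}
+\frac{5Y'''^2}{24Y''^3},
\end{gathered}
\end{equation}
with everything on the right evaluated at the minimum.
The number $C$ is the usual first correction in Laplace's method.

\begin{lemm}\label{lODE}
Let $a$ be analytic on an open interval $H$ and let $\tau\in\R$.
Let $\delta(t,\eta)$ be an analytic solution of equations~(\ref{eODE}) on
$H\times H$ that vanishes on the diagonal together with its first derivatives.
Assume that
\begin{enumerate}
\item $\partial_t\delta\ne0$ for $t\ne\eta$;
\item for every $t$, $\delta\to\infty$ as $\eta$ tends to an end of $H$;
\item for some $\eta$, $\delta\to\infty$ as $t$ tends to the right end of $H$;
\item on each compact interval of values of $\eta$, the length of
$\{t\st\delta(t,\eta)\le r\}$ is free of $\eta$ for all small $r$.
\end{enumerate}
Then $a$ is constant.
\end{lemm}

\begin{proof}
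On the diagonal the second, third and fourth derivatives of $\delta$ in $t$ are
$1$, $-a$ and $a^2-2a'-\tau$.
Equation~(\ref{eExp}) with $h=1$ gives $C=a'/4+a^2/12+\tau/8$, which is constant by
condition~4.
Write $a=3z'/z$ with $z>0$.
Then $z''/z=(a'+a^2/3)/3$ is constant.
So $z$ extends to an entire function with only simple zeros.

The first equation in (\ref{eODE}) gives
\[
\partial_\eta\delta(t,\eta)
=z(\eta)^3\int_t^\eta\frac{1-\tau\delta(t,s)}{z(s)^3}\,ds .
\]
Near a finite end of $H$ the quantity $z(\eta)^3\int_t^\eta z^{-3}$ is bounded,
whether or not $z$ vanishes there.
Gr\"onwall's inequality then makes $\delta$ bounded, contrary to condition~2.
So $H=\R$.
A positive $z$ on $\R$ with $z''/z$ constant is a constant, an exponential, or a
multiple of a hyperbolic cosine.
The first two cases give a constant $a$.
It remains to exclude, after a translation,
\[
a(t)=a_\infty\tanh(a_\infty t/3),\qquad a_\infty>0 .
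\]

Take $\eta$ as in condition~3.
For large $t$ we have $\partial_t^2\delta\le1-\tau\delta$, which is incompatible
with $\delta\to\infty$ if $\tau>0$.
So $\tau\le0$.
Then $\partial_t^2\delta+a\,\partial_t\delta\ge1$ with $a$ bounded, and
$\delta\to\infty$ as $t\to\pm\infty$ for every $\eta$.
By condition~1 the two solutions $t_-<t_+$ of $\delta(t,\eta)=r$ are analytic in
$(\eta,r)\in\R\times(0,\infty)$.
Condition~4 therefore extends to all $\eta$ and $r$, and $t_+-t_-=\ell(r)$.

Let $s_\pm(r)$ be the positive time at which the solution of
$u''\pm a_\infty u'+\tau u=1$ with $u(0)=u'(0)=0$ reaches $r$.
Letting $\eta\to\infty$ gives
\[
\ell(r)=s_+(r)+s_-(r).
\]
For $\eta=0$ the function $\delta$ is even in $t$, so also $\ell(r)=2t_+(0,r)$.
We compare these expressions as $r\to\infty$.

If $\tau=0$, then $\partial_t\delta(t,0)\to1/a_\infty$.
Hence $t_+(0,r)\sim a_\infty r\sim s_+(r)$, while $s_-(r)=O(\log r)$.

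If $\tau<0$, the equation $\rho^2+a_\infty\rho+\tau=0$ has one positive root $\rho$
and one negative root.
Since $a-a_\infty$ is integrable at $+\infty$, the homogeneous equation has a basis
of solutions asymptotic to the two corresponding exponentials
\citep[Ch.~3, Thm.~8.1]{CL55}.
The unbounded solution $\delta(t,0)-1/\tau$ is thus asymptotic to a multiple of
$e^{\rho t}$.
Hence $t_+(0,r)\sim(\log r)/\rho\sim s_+(r)$, while
$s_-(r)\sim(\log r)/(\rho+a_\infty)$.

In both cases $\ell/s_+$ tends to $2$ by the second expression, and to a smaller
number by the first.
This contradiction completes the proof.
\end{proof}

\end{document}
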